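\documentclass[12pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\W{\mathcal{W}}
\def\Rb{\overline{\mathcal{R}}_b}
\def\AV{\operatorname{AV@R}}

\title[How Much Can Risk Aversion Bite?]{How Much Can Risk Aversion Bite?\\ Treatment Allocation under an Unknown Risk Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The best way to ration a treatment depends on the planner's risk measure. We determine how well a single rule can serve all law-invariant concave risk measures at once. Suppose that treatment gains are bounded by $M$ and, because selection is endogenous, are known only up to an interval of width $w$. In the worst population, minimax regret is exactly $(M+w)/3$ at every budget. It is attained by treating the poorest among those whose gain may exceed that number. We then find the exact minimax regret when the rule may spend $c$ times the benchmark budget. It is of order $Me^{-c}$ when $w=0$, and it approaches $w/2$ at least doubly exponentially fast when $w>0$. Finally, if gains are identified and positive gains are at least $m$, one explicit priority list has no regret for any risk measure or budget, while spending at most $1+\ln(M/m)$ times the benchmark. This factor is sharp.
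\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords---}} Treatment allocation, coherent risk measures, minimax regret, partial identification, stochastic dominance, budget constraints.

\section{Introduction}

Whom should an agency treat if nobody has told it how risk averse to be? Burgh and Melo (2026) evaluate a treatment rule by applying a risk measure to the distribution of conditional mean welfare in a Roy model. In their college application the choice of risk measure changes the allocation substantially. In their job-training application it hardly matters, and they observe that it cannot matter if the budget covers everyone who gains.

These findings suggest a quantitative question. An agency may answer to several principals with different attitudes to the lower tail, or to one who cannot state a risk measure. It must still choose one rule. How far must that rule fall short of what some principal could have obtained, and how much additional budget closes the gap? There are infinitely many criteria, ranging from the mean to the average of an arbitrarily thin tail, so it is not clear that any compromise has a nontrivial guarantee.

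\medskip
\noindent\textbf{Contributions.}
We give three sharp answers. First, suppose that no additional budget is available. Let gains be bounded by $M$ and identified up to width $w$. A rule that screens on gains and then serves the poorest has regret at most $(M+w)/3$ under every risk measure, and no smaller guarantee is possible (Theorem~\ref{T1}). With identified gains the guarantee is $M/3$, whereas ranking by gains can lose almost $M$.

Second, and this is the main result, we determine the whole trade-off between regret, the identification width $w$, and the budget multiple $c$ (Theorem~\ref{T2}). The proof reduces an arbitrary population to ``ladders'' of groups whose baselines and gains rise together, and solves the problem on ladders. With identified gains, regret $r\le M/3$ costs a budget multiple $\ln(M/r)+O(1)$, whatever the number of types or the spread of baselines.

Third, with identified gains we construct a single priority list whose initial segments second-order stochastically dominate every feasible allocation, at the smallest possible worst-case budget multiple (Theorem~\ref{T3}). The list can be learned from a sample with constants that do not depend on the risk measure.

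\subsection{Related Literature}

Table~\ref{tab} sorts the closest work on treatment choice by what the planner knows.

\begin{table}[h]
\centering\small
\begin{tabular}{lp{5.3cm}p{4cm}}
\toprule
 & \textbf{Identified gains} & \textbf{Partial identification}\\
\midrule
\textbf{Given criterion} & Kitagawa and Tetenov (2021), Fan et al.\ (2025), Burgh and Melo (2026) & Manski (2007), Zambrano (2025)\\[4pt]
\textbf{Unknown criterion} & Theorems~\ref{T1}, \ref{T2}, \ref{T3} & Theorems~\ref{T1}, \ref{T2}\\
\bottomrule
\end{tabular}
\caption{Information available to the planner.}\label{tab}
\end{table}

The papers in the first row fix the welfare criterion before choosing a rule. Haushofer et al.\ (2025) document the conflict between targeting impact and targeting deprivation, and show how its resolution varies with redistributive preferences. Nygaard et al.\ (2022) obtain a queue that is optimal at every budget for a given planner. Armbruster and Delage (2015) give computational methods for decisions under an incompletely known utility function. We seek guarantees that hold for all criteria and all populations.

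The nearest mathematical precedent is simultaneous approximation through majorization (Kumar and Kleinberg, 2006; Goel and Meyerson, 2006; Gupta et al., 2023). We take from it the idea of paying for simultaneous optimality with extra resources. For clustering $n$ points, that literature obtains a factor $1+\epsilon$ for all symmetric monotone norms by opening $O(\epsilon^{-1}\log n)$ times as many facilities. In our problem the multiple is independent of population size, logarithmic in the accuracy, and determined exactly. Banerjee et al.\ (2026) prove that water-filling is minimax optimal for many equity objectives at once in online allocation. The constant $1+\ln(M/m)$ and its geometric worst case are familiar from online booking and knapsack problems (Ball and Queyranne, 2009; Zhou et al., 2008). We know of no earlier solution to the minimax problem studied here.

\subsection{Organization}
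Section~\ref{S2} sets up the problem. Sections~\ref{S3} and~\ref{S4} solve it without and with additional budget. Section~\ref{S5} constructs the priority list, and Section~\ref{S6} discusses extensions. Appendix~A contains the proofs.

\section{Treatment Allocation under an Unknown Risk Measure}\label{S2}

\subsection{Causal Model}
As in Sasaki and Ura (2024) and Burgh and Melo (2026), the observables $Z$ consist of covariates $X$ and excluded instruments. In the data, individuals choose treatment when a uniform unobservable falls below the propensity score $v(Z)$. Write
\[
\mu(X)=\EE[Y_0\mid X],\qquad \Delta(X)=\int_0^1\operatorname{MTE}(X,\nu)\,d\nu
\]
for the \emph{baseline} and the \emph{gain}. A rule is a measurable map $\pi$ from observables to $\{0,1\}$. It produces conditional mean welfare
\[
\W_\Delta(\pi)=\mu(X)+\pi(Z)\Delta(X).
\]
The rules feasible at budget $b$ form the class $\Pi_b=\{\pi:\EE\pi\le b\}$. Fix $M>0$ and $w\in[0,2M]$.

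\begin{ass}\label{A1}
The planner knows the law of $Z$, the bounded function $\mu$, and a function $\bar\Delta(X)$ with values in $[w-M,M]$. The \emph{admissible} gains are the measurable functions $\Delta$ with $\bar\Delta-w\le\Delta\le\bar\Delta$.
\end{ass}

Thus $|\Delta|\le M$. The case $w=0$ is that of Burgh and Melo. A positive width arises when the instrument does not move the propensity score over all of $[0,1]$; see Example~\ref{Ecomp}.

\begin{ass}\label{A2}
The vector $Z$ includes two independent uniform variables $T,U$ on $(0,1)$, jointly independent of $X$.
\end{ass}

The planner can arrange this by drawing lottery numbers. Since they belong to $Z$, welfare is evaluated after the lottery is resolved. Write $z'\preceq z$, and call $z'$ \emph{poorer}, if its pair $(\mu,T)$ is lexicographically no larger. A \emph{population} is any specification satisfying Assumptions~\ref{A1} and~\ref{A2}.

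\subsection{Uniform Regret}
Let $\mathfrak C$ be the class of law-invariant, upper semicontinuous risk measures on $L_p$ that are monotone, translation invariant and concave. It contains the mean, entropic risk, the mean--semideviations, and $\AV_\beta$, the average of the lowest fraction $\beta\in(0,1]$ of a distribution.

\begin{dfn}
The \emph{uniform regret} of a rule against budget $b$ is
\[
\Rb(\pi)=\sup_{\Delta\text{ admissible}}\ \sup_{\rho\in\mathfrak C}\ \sup_{\pi'\in\Pi_b}
\bigl\{\rho(\W_\Delta(\pi'))-\rho(\W_\Delta(\pi))\bigr\}.
\]
\end{dfn}

The benchmark $\pi'$ is therefore tailored to both the risk measure and the true gains.

We use one standard fact. For bounded $V,V'$ on an atomless space, the following are equivalent: $\rho(V)\ge\rho(V')$ for all $\rho\in\mathfrak C$; the same for all $\AV_\beta$; and $\EE\min(V,\lambda)\ge\EE\min(V',\lambda)$ for all real $\lambda$. Each expresses second-order stochastic dominance (F\"ollmer and Schied, 2016, Theorem~2.57 and Section~4.5; see also Burgh and Melo, 2026, Proposition~3.4). Translation invariance then gives the next lemma.

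\begin{lem}\label{L1}
For $r\ge0$, we have $\Rb(\pi)\le r$ if and only if
\begin{equation}\label{dom}
\EE\min\{\W_\Delta(\pi)+r,\lambda\}\ \ge\ \EE\min\{\W_\Delta(\pi'),\lambda\}
\end{equation}
for all admissible $\Delta$, all $\pi'\in\Pi_b$ and all $\lambda\in\mathbb R$. Uniform regret is unchanged if $\mathfrak C$ is replaced by $\{\AV_\beta:0<\beta\le1\}$.
\end{lem}

\begin{exm}
Let $w=0$ and $b=1/2$. Two equal groups have baselines $0$ and $2M$, and gains $x\in(0,M)$ and $M$. Ranking by gains has $\AV_{1/2}$ regret $x$, which can be close to $M$. Treating the poorest has mean regret $(M-x)/2$, which can be close to $M/2$. If $x=M/2$, a rule that treats a fraction $q$ of the poor has regrets at least $(1-q)M/2$ and $qM/4$ under these two criteria. One of them is at least $M/6$, so regret of order $M$ does not require extreme risk aversion.
\end{exm}

\section{Regret Guarantees at a Fixed Budget}\label{S3}

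\begin{thm}[The One-Third Rule]\label{T1}
Let $b\in(0,1)$. Call an individual eligible if $\bar\Delta>(M+w)/3$. Let $\pi^\circ$ treat the poorest mass $b$ of eligible individuals, or all of them if their mass is smaller.
\begin{itemize}
\item[(i)] In every population, $\Rb(\pi^\circ)\le(M+w)/3$.
\item[(ii)] There is a population with at most three types in which every $\pi\in\Pi_b$ has $\Rb(\pi)\ge(M+w)/3$.
\end{itemize}
\end{thm}

The rule uses only the ordering of baselines and one bit of information about each gain. Its threshold balances two errors. Excluding a poor individual matters to a planner who looks at the extreme tail. Including her can displace someone with a larger gain, which matters to a planner who averages over both.

\begin{exm}[One-Sided Noncompliance]\label{Ecomp}
Suppose that a randomized offer raises the propensity score from $0$ to $\theta$, and that the only restriction on the MTE is $|\operatorname{MTE}|\le M$. The data identify $\mu$ and $\int_0^\theta\operatorname{MTE}(X,\nu)\,d\nu$. The rest of the integral can be any number of absolute value at most $M(1-\theta)$. Hence $w=2M(1-\theta)$, and the sharp guarantee is $M(1-2\theta/3)$.
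\end{exm}

\section{The Exact Trade-Off between Budget and Regret}\label{S4}

Now let the rule spend $c\ge1$ times as much as the benchmark. Define
\[
\mathcal E(c,w)=\sup_{b\in(0,1)}\ \sup_{\text{populations}}\ \inf_{\pi\in\Pi_{cb}}\Rb(\pi).
\]
Let $\mathcal P_c$ be the set of sequences $p=(p_1,\dots,p_k)$, of any length $k\ge2$, with
\[
p_1=1,\qquad p_2,\dots,p_k\in[0,1),\qquad p_1+\dots+p_k=c.
\]
For such a sequence put $Q_j=\prod_{l=j+1}^k(1-p_l)^{-1}$.

\begin{thm}[Minimax Regret]\label{T2}
For every $c\ge1$ and $w\in[0,2M]$,
\begin{equation}\label{value}
\mathcal E(c,w)=\sup_{p\in\mathcal P_c}F(p),\qquad
F(p)=\frac{M+w\sum_{j<k}p_jQ_j}{1+\sum_{j<k}(1+p_j)Q_j}.
\end{equation}
\end{thm}

A sequence $p$ describes a hard population. It has $k$ groups, each large enough to exhaust the benchmark budget and each richer and more responsive than the last. For each group, some planner wants the whole budget spent there. Treatment already given to poorer groups partly satisfies that planner, and $p_j$ is the fraction of group $j$ that must still be treated. The theorem says that no population is harder, even if its groups are unequal or its welfare ranges overlap.

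\begin{cor}\label{C1}
The value $\mathcal E$ has the following properties.
\begin{itemize}
\item[(i)] If $1\le c\le 3/2$, then $\mathcal E(c,w)=\dfrac{(2-c)M+w}{4-c}$.
\item[(ii)] For all $c\ge1$, $\ \frac14Me^{-c}\le\mathcal E(c,0)\le\frac e2Me^{-c}$.
\item[(iii)] If $w>0$ and $c\ge2+\ln(2M/w)$, then
\[
0\le\mathcal E(c,w)-\frac w2\le\frac w4\exp\bigl(-2^{\,c-3-\ln(2M/w)}\bigr).
\]
\end{itemize}
\end{cor}

With identified gains, a budget increase of one half lowers the guarantee from $M/3$ to $M/5$. Under partial identification no budget removes the floor $w/2$, because the sign of a gain may be unknown. Part (iii) shows that the floor is nearly reached once $c$ exceeds $\ln(2M/w)$ by a few units.

\section{One Priority List for All Risk Measures}\label{S5}

\subsection{The List}
In this section $w=0$. Let $Z'$ be an independent copy of $Z$. Give an individual $z$, with covariates $x$ and lottery number $U=u$, the index
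\[
I(z)=\PP\{Z'\preceq z,\ \Delta(X')>u\,\Delta(x)\}.
\]
This is the mass of people who are poorer than she is and would gain more than a random fraction of her own gain. List those with positive gains in increasing order of $I$, and put
\[
\pi_b=1\{\Delta>0,\ I\le b\}.
\]
The list does not depend on the risk measure, the budget, or any bound on gains.

\begin{thm}[Zero Regret]\label{T3}
Let $w=0$ and $0<m\le M$.
\begin{itemize}
\item[(i)] For every $b>0$, $\W_\Delta(\pi_b)$ second-order stochastically dominates $\W_\Delta(\pi')$ for all $\pi'\in\Pi_b$. Thus $\Rb(\pi_b)\le0$.
\item[(ii)] If all positive gains are at least $m$, then $\EE\pi_b\le b\,(1+\ln(M/m))$.
\item[(iii)] For every $c<1+\ln(M/m)$ there are a budget $b$ and a population with gains in $[m,M]$ in which every $\pi\in\Pi_{cb}$ has $\Rb(\pi)>0$.
\end{itemize}
\end{thm}

All planners can therefore be satisfied long before the budget is slack. If positive gains differ by a factor of at most two, a budget increase of $70\%$ suffices, however small $b$ is. Since (i) is a dominance statement, it also covers expected CRRA utility of positive welfare, which is not a concave risk measure.

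\begin{rem}\label{Rcost}
The list is often cheaper than (ii) indicates. If $\Delta$ is uniform on $[0,M]$ and independent of $\mu$, then $\EE\pi_b<1.65\,b$, although gains are not bounded away from zero. If $\Delta$ is a nonincreasing function of $\mu$, then $\EE\pi_b\le b$ and one feasible rule is optimal for every risk measure. This qualifies the diagnostic in Appendix~B of Burgh and Melo (2026), which associates the bite of risk aversion with negative dependence between gains and baselines. Disagreement requires some richer individuals to gain more than some poorer ones.
\end{rem}

\subsection{Finite-Sample Guarantees}
Consider the sampling model of Burgh and Melo (2026, Section~4), in which $\mu$ and $\Delta$ are known and the law of $Z$ is learned from $n$ independent draws. Let $\hat I$ be the index computed under the empirical law.

\begin{cor}\label{C2}
Let $w=0$ and let all positive gains be at least $m$. For $\delta\in(0,1)$ put $\eta_n=C\sqrt{\ln(e/\delta)/n}$, where $C$ is a suitable absolute constant, and let $\hat\pi_b=1\{\Delta>0,\ \hat I\le b+\eta_n\}$. With probability at least $1-\delta$, for all $b$ simultaneously,
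\[
\Rb(\hat\pi_b)\le0\qquad\text{and}\qquad \EE_Z\hat\pi_b\le(b+2\eta_n)\bigl(1+\ln(M/m)\bigr).
\]
\end{cor}

The regret bounds of Burgh and Melo compare rules within one class, and they deteriorate as the risk measure concentrates on the tail. Corollary~\ref{C2} is a different kind of guarantee. Sampling error is paid for in budget, and no condition on the tail is needed.

\section{Conclusion and Extensions}\label{S6}

Not knowing the planner's risk measure has an exact worst-case price. With identified gains it is one third of the largest gain, or alternatively a budget multiple logarithmic in the range of gains. Theorem~\ref{T2} gives the exchange rate between regret and budget, and shows how it changes when instruments identify gains only partially.

These are worst-case values, and a particular population may admit a much better compromise. The analysis also takes baselines as known, assumes equal treatment costs, and concerns conditional mean welfare. Unequal costs, multi-valued treatments, and the exact constants when tail levels are bounded away from zero remain open.

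\appendix
\section{Proofs}

For a fixed $\lambda$ and an individual with baseline $\mu$, write
\[
\ell=(\lambda-\mu)_+,\qquad \phi(y)=\min(\mu+y,\lambda)-\min(\mu,\lambda).
\]
The function $\phi$ is concave and nondecreasing, and $\phi(y)=\min(y,\ell)$ for $y\ge0$. Poorer individuals have weakly larger $\ell$. Inequality \eqref{dom} reads
\begin{equation}\label{G}
\EE G\ge0,\qquad G=\phi(r+\pi\Delta)-\phi(\pi'\Delta).
\end{equation}

\subsection*{Proof of Theorem~\ref{T1}}
Put $r=(M+w)/3$, so that $2r-w=M-r\ge0$.

(i) Fix $\Delta$, $\pi'$ and $\lambda$, and let
\[
A=\{\pi^\circ=1,\ \pi'=0\},\qquad B=\{\pi^\circ=0,\ \pi'=1,\ \bar\Delta>r\}.
\]
Outside $A\cup B$, monotonicity gives $G\ge0$. On $A$ we have $r+\Delta>2r-w$, so $G\ge\min(M-r,\ell)\ge0$. On $B$ we have $G\ge\phi(r)-\phi(M)\ge-\min(M-r,\ell)$. If $\PP(B)=0$, then \eqref{G} follows. Otherwise $\pi^\circ$ exhausts the budget, so $\PP(A)\ge\PP(B)$. Members of $A$ are poorer than members of $B$, so they have weakly larger $\ell$, and again $\EE G\ge0$.

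(ii) Let $s=\min(b,1-b)$. Take groups with masses $s$, $b$, $1-b-s$, baselines $0$, $2M$, $4M$, and upper gains $r$, $M$, $M$. Set $\Delta=M$ on the last two groups, and let $\pi\in\Pi_b$.

Suppose that $\pi$ leaves mass $\beta>0$ of the first group untreated. Set $\Delta=r$ there. Then $\AV_\beta$ is $0$ under $\pi$, and $r$ if the first group is treated. Suppose instead that $\pi$ treats the whole first group. It then leaves mass at least $s$ of the second group untreated. Set $\Delta=r-w$ on the first group. Then $\AV_{2s}$ is $(r-w+2M)/2$ under $\pi$, and $3M/2$ if exactly the second group is treated. The difference is $r$. \qed

\subsection*{Ladders}
Fix $r\ge w/2$. An \emph{$r$-ladder} is a sequence $(x_j,p_j)_{j=1}^k$ with $x_j>r$, $p_1=1$, $p_j\in[0,1)$ for $j\ge2$, and
\begin{equation}\label{ladder}
(1-p_j)(x_j-r)=\sigma_{j-1},\qquad
\sigma_j=\sum_{i\le j}\bigl[p_i(x_i-w+r)+(1-p_i)r\bigr].
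\end{equation}
Since $x_i-w+r>2r-w\ge0$, the \emph{credits} $\sigma_1,\sigma_2,\dots$ are positive and nondecreasing. Hence any $x_1>r$ and any such sequence $p$ determine a ladder. Substituting the first identity into the second gives
\begin{equation}\label{credit}
\sigma_j=x_j+p_j(r-w).
\end{equation}
Therefore $(1-p_j)(x_j-r)=(x_{j-1}-r)+r+p_{j-1}(r-w)$ for $j\ge2$. Iterating,
\begin{equation}\label{top}
x_k=(x_1-r)Q_1+\Theta_r(p),\qquad \Theta_r(p)=r+\sum_{j<k}\bigl[r+p_j(r-w)\bigr]Q_j.
\end{equation}
The brackets are nonnegative, so $\Theta_r$ is nondecreasing in $p_k$. Rearranging the definition of $F$ shows that
\begin{equation}\label{equiv}
F(p)>r\iff\Theta_r(p)<M.
\end{equation}

\begin{lem}[Ladders Force Spending]\label{Llow}
Take an $r$-ladder with $k\ge2$ and $x_k\le M$. Form $k$ groups of mass $b=1/k$, with $\mu=2Mj$ and $\bar\Delta=x_j$ on group $j$. This is a population, and in it $\Rb(\pi)\le r$ implies $\EE\pi\ge b\sum_jp_j$.
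\end{lem}

\begin{proof}
For $j\ge2$, \eqref{ladder} and \eqref{credit} give $x_j-r\ge\sigma_{j-1}\ge x_{j-1}-\min(r,w)$. So the $x_j$ are nondecreasing, they lie in $(w/2,M]\subseteq[w-M,M]$, and
\begin{equation}\label{weights}
x_1-w\le\dots\le x_{j-1}-w\le x_j-r.
\end{equation}

Let $\pi$ treat a fraction $q_i$ of group $i$, and fix $j$. Apply \eqref{G} with $\lambda=2Mj+x_j$ and with $\pi'$ treating group $j$. Choose $\Delta=x_j$ on group $j$ and $\Delta=x_i-w$ on every other group $i$. Groups below $j$ are not truncated at $\lambda$, and groups above $j$ contribute zero. We obtain
\[
\sum_{i<j}\bigl[q_i(x_i-w+r)+(1-q_i)r\bigr]+q_jx_j+(1-q_j)r\ge x_j.
\]
By \eqref{ladder}, equality holds when $q=p$. Subtracting gives $\sum_{i\le j}\omega_i(q_i-p_i)\ge0$, where $\omega_1\le\dots\le\omega_j$ are the numbers in \eqref{weights}. With $D_i=\sum_{l\le i}(q_l-p_l)$, summation by parts yields
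\[
\omega_jD_j\ge\sum_{i<j}(\omega_{i+1}-\omega_i)D_i.
\]
Since $\omega_j=x_j-r>0$, induction on $j$ gives $D_j\ge0$ for all $j$. The case $j=k$ is the claim.
\end{proof}

For the upper bound we first eliminate the unknown gain. Consider a type with $\bar\Delta=x$ that $\pi$ treats with probability $p$ and $\pi'$ treats with probability $q$. Define
\[
\psi(y)=p\,\phi(y+r)+(1-p)\phi(r),\qquad h=\psi(x-w),\qquad \gamma=h-\psi(x)+\phi(x).
\]
The function $\psi$ is nondecreasing. The function $\psi-\phi$ is nonincreasing, because $\phi$ is concave and nondecreasing and $p\le1$. For every admissible gain, therefore,
\begin{equation}\label{hq}
\EE[G\mid X]=(1-q)\psi(\Delta)+q(\psi-\phi)(\Delta)\ge(1-q)h+q(h-\gamma)=h-q\gamma.
\end{equation}
Both $h$ and $\gamma$ are affine in $p$.

\begin{lem}[Decomposition into Ladders]\label{Lup}
Suppose that $r\ge w/2$ and $r\ge\sup_{\mathcal P_c}F$. Take finitely many individuals with baselines $\mu_i$ and upper gains $x_i\le M$, and an integer $\kappa\ge1$. There are $p_i\in[0,1]$ with $\sum_ip_i\le c\kappa$ such that
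\[
\sum_i(h_i-q_i\gamma_i)\ge0
\]
for every $\lambda$ and all $q_i\in[0,1]$ with $\sum_iq_i\le\kappa$.
\end{lem}

\begin{proof}
\emph{Step 1: Construction.} Number the individuals so that $\mu_1\le\mu_2\le\cdots$. Maintain $\kappa$ chains, each with a credit and a level, both initially zero. Append individual $i$ to a chain of lowest level, and let $\sigma$ be the current credit of that chain.
\begin{itemize}
\item If $x_i\le\sigma+r$, set $p_i=0$ and leave the credit unchanged.
\item Otherwise call $i$ \emph{active}, set $p_i=1-\sigma/(x_i-r)$, and change the credit to $x_i+p_i(r-w)$.
\end{itemize}
In both cases put $d_i=x_i-p_i(w-r)_+$. The new level $L_i$ of the chain is the maximum of its old level and $d_i$. The construction does not depend on $\lambda$.

\smallskip
\emph{Step 2: Each chain costs at most $c$.} By \eqref{ladder} and \eqref{credit}, the active members of a chain form an $r$-ladder. Index them by $1,2,\dots$ for this step. Suppose that their probabilities sum to more than $c$, and let $k\ge2$ be the first index at which the partial sum exceeds $c$. Lowering $p_k$ gives a sequence $\tilde p\in\mathcal P_c$. By \eqref{top},
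\[
M\ge x_k>\Theta_r(p_1,\dots,p_k)\ge\Theta_r(\tilde p).
\]
Then $F(\tilde p)>r$ by \eqref{equiv}, a contradiction.

\smallskip
\emph{Step 3: Each chain covers its level.} If $i$ belongs to chain $C$, define
\[
R_i(y)=\sum_{j\in C,\ j\le i}\bigl[p_j\min(x_j-w+r,\,y)+(1-p_j)r\bigr],\qquad y\ge0.
\]
Every summand is nonnegative, concave and nondecreasing. We claim that
\begin{equation}\label{cover}
R_i(y)\ge\min(L_i,y)\qquad\text{for all }y\ge0.
\end{equation}
By induction along the chain, it suffices to find $t\ge\max(d_i,0)$ with $R_i(t)\ge t$. Concavity and monotonicity then give $R_i(y)\ge\min(t,y)$.

Let $\sigma$ be the credit just before $i$ arrives. An active member $j$ that left credit $\sigma^{(j)}$ satisfies
\begin{equation}\label{kink}
x_j-w+r=\sigma^{(j)}+(1-p_j)(r-w)\le\sigma^{(j)}+(r-w)_+.
\end{equation}
So at any $t\ge\sigma+r$ the earlier active members are not truncated, and together they contribute $\sigma$. There are three cases.
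\begin{itemize}
\item If $i$ is not active, take $t=\sigma+r\ge d_i$. Individual $i$ contributes $r$, so $R_i(t)\ge t$.
\item If $i$ is active and $w\le r$, take $t=d_i=x_i>\sigma+r$. Then $R_i(t)\ge\sigma+p_ix_i+(1-p_i)r=x_i$.
\item If $i$ is active and $w>r$, take $t=d_i$, which is the new credit. By \eqref{kink} no active member is truncated, including $i$. Together they contribute $t$.
\end{itemize}
This proves \eqref{cover}.

\smallskip
\emph{Step 4: Bounds for one individual.} Fix $\lambda$. Every $h_i$ is nonnegative. If $\ell_i\le r$, then $\psi_i(x_i)=\ell_i\ge\phi_i(x_i)$. Hence $\gamma_i\le h_i$ and $h_i-q_i\gamma_i\ge0$. It remains to handle the initial segment $J=\{i:\ell_i>r\}$.

We claim that $\gamma_i\le g_i$, where $g_i=\min(L_i,\ell_i)$. Indeed,
\[
\gamma_i=\phi_i(x_i)-p_i\bigl[\phi_i(x_i+r)-\phi_i(x_i-w+r)\bigr]\le\phi_i(x_i)\le\min\{(x_i)_+,\ell_i\}.
\]
This suffices unless $i$ is active and $w>r$. In that case we also have
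\[
\gamma_i\le(1-p_i)\phi_i(x_i)+p_i\phi_i(x_i-w+r)\le d_i\le L_i.
\]

\smallskip
\emph{Step 5: Comparison with the benchmark.} Each arrival replaces the lowest level by a number at least as large. After $i$ arrivals, the levels are therefore the $\kappa$ largest entries among $L_1,\dots,L_i$ and $\kappa$ zeros.

For $t\ge0$ let $J_t=\{i\in J:g_i>t\}$. This set consists of the individuals with $L_i>t$ in the initial segment $\{\ell_i>\max(r,t)\}$. By the preceding observation it meets at least $\min(\kappa,|J_t|)$ chains. With an empty maximum read as zero, it follows that
\[
\sum_{i\in J}q_ig_i\le\int_0^\infty\min(\kappa,|J_t|)\,dt\le\sum_C\max_{i\in C\cap J}g_i.
\]
If $i\in C\cap J$, every $j\le i$ has $\ell_j\ge\ell_i>r$. So \eqref{cover} gives
\[
\sum_{j\in C\cap J}h_j\ge R_i(\ell_i)\ge g_i.
\]
Summing over chains yields $\sum_Jh_i\ge\sum_Jq_ig_i\ge\sum_Jq_i\gamma_i$.
\end{proof}

\subsection*{Proof of Theorem~\ref{T2}}
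Let $r^*=\sup_{\mathcal P_c}F$. The ratio $F(p)$ is a weighted average of $M\ge w/2$ and the numbers $wp_j/(1+p_j)$, $j<k$. Taking $k=\lfloor c\rfloor+1$ and letting $p_j\to1$ for $1<j<k$ shows that $r^*\ge w/2$.

\smallskip
\emph{Lower bound.} We first show that $\mathcal E(c,w)\ge w/2$. Take $b=1/2$ and two equal groups with baselines $0$ and $2M$ and with $\bar\Delta=w/2$. A rule that treats mass $\beta>0$ of the first group has $\AV_\beta$ regret $w/2$ when $\Delta\equiv-w/2$. A rule that treats none of it has $\AV_{1/2}$ regret $w/2$ when $\Delta\equiv w/2$.

Now let $w/2\le r<r^*$. By \eqref{equiv}, some $p\in\mathcal P_c$ has $\Theta_r(p)<M$. Increase $p_k$ slightly and choose $x_1$ slightly above $r$. By \eqref{top}, this gives an $r$-ladder with $x_k\le M$ and $\sum_jp_j>c$. In the population of Lemma~\ref{Llow}, every $\pi\in\Pi_{cb}$ has $\Rb(\pi)>r$. Hence $\mathcal E(c,w)\ge r^*$.

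\smallskip
\emph{Upper bound.} Set $r=r^*$. Suppose first that $(\mu,\bar\Delta)$ takes finitely many values, with masses $\omega_i$. We seek probabilities $p_i$ with $\sum_i\omega_ip_i\le cb$ such that
\begin{equation}\label{types}
\sum_i\omega_i(h_i-q_i\gamma_i)\ge0\quad\text{for all $\lambda$ and all $q_i\in[0,1]$ with }\sum_i\omega_iq_i\le b.
\end{equation}
If $b$ and the masses are rational with common denominator $n$, apply Lemma~\ref{Lup} to $n\omega_i$ copies of each type, with $\kappa=nb$. Average the resulting probabilities within types. Since $h$ and $\gamma$ are affine in $p$, this gives \eqref{types}.

For real masses and budget, take rational approximations and a subsequence along which the vector $(p_i)$ converges. The cost bound passes to the limit. So does the inequality in \eqref{types} for each $q$ with $\sum_i\omega_iq_i<b$, and continuity in $q$ covers equality. Treat type $i$ when $U\le p_i$. By \eqref{hq}, \eqref{types} and Lemma~\ref{L1}, this rule has uniform regret at most $r^*$.

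In a general population, approximate $\mu$ and $\bar\Delta$ uniformly within $\eta$ by finite-valued functions $\tilde\mu$ and $\tilde\Delta$, the latter with values in $[w-M,M]$. If $\Delta$ is admissible, then $\Delta-\bar\Delta+\tilde\Delta$ is admissible in the approximating population, and the welfare of each rule changes by at most $2\eta$ pointwise. Every $\rho\in\mathfrak C$ is $1$-Lipschitz in the supremum norm, by monotonicity and translation invariance. The rule built for the approximation thus has uniform regret at most $r^*+4\eta$. Let $\eta\to0$. \qed

\subsection*{Proof of Corollary~\ref{C1}}
Let $N(p)$ be the denominator in \eqref{value}. We use the relations
\begin{equation}\label{excess}
F(p)-\frac w2=\frac{M-\frac w2\bigl(1+\sum_{j<k}(1-p_j)Q_j\bigr)}{N(p)},\qquad
Q_j\ge\exp\Bigl(\sum_{l>j}p_l\Bigr).
\end{equation}

(i) Put $s=c-1\le1/2$. The numerator in \eqref{excess} is at most $M-w/2$, which is nonnegative, with equality when $k=2$. For $k=2$ we have $N=1+2/(1-s)$. For $k\ge3$,
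\[
N\ge1+2Q_1+(1+p_2)Q_2\ge1+3(1+s)\ge1+\frac2{1-s}.
\]
So $p=(1,s)$ is optimal, which gives the formula.

(ii) When $w=0$ we have $F=M/N$. The upper bound follows from $N\ge2Q_1\ge2e^{c-1}$.

For the lower bound, let $H_k$ be the harmonic numbers and choose $k\ge2$ with $2H_k-2\le c\le2H_{k+1}-2$. Set $p_j=2/(j+1)$ for $j<k$, and $p_k=c-2H_k+2\le2/(k+1)$. Then $p\in\mathcal P_c$ and $Q_j\le k(k+1)/(j(j+1))$. The series $\sum_{j\ge1}(j+3)/(j(j+1)^2)$ equals $5-2\zeta(2)<1.711$, and its tail from $j=k$ is at least $1/k$. Hence
\[
N\le1+k(k+1)(1.711-1/k)\le1.711\,(k+\tfrac12)^2.
\]
The sequence $H_k-\ln(k+\frac12)$ decreases to Euler's constant, which exceeds $0.577$. So $(k+\frac12)^2\le e^{c+0.846}$ and $N<4e^c$.

(iii) The lower bound was shown in the proof of Theorem~\ref{T2}. Put $K=2M/w\ge1$ and suppose that $F(p)>w/2$. By \eqref{excess}, $(1-p_j)Q_j<K$ for $j<k$. Since $Q_{j-1}=Q_j/(1-p_j)$, we get
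\[
Q_{j-1}/K\ge(Q_j/K)^2\qquad(2\le j<k).
\]
We have $Q_1\ge e^{c-1}\ge eK$ and $Q_k=1$. Let $a<k$ be the last index with $Q_a\ge eK$. Repeated squaring gives $Q_1\ge K\exp(2^{a-1})$. Moreover $c\le a+1+\ln Q_{a+1}<a+2+\ln K$. Consequently
\[
F(p)-\frac w2\le\frac M{2Q_1}\le\frac w4\exp\bigl(-2^{\,c-3-\ln K}\bigr).
\]
\qed

\subsection*{Proof of Theorem~\ref{T3} and Remark~\ref{Rcost}}
Let $S$ be the rank of an individual in the order $\preceq$. It is uniform on $(0,1)$ and is a function of $(X,T)$. For $t\ge0$ define
\[
\Lambda(s,t)=\PP(S\le s,\ \Delta>t),\qquad A_t=\{\Delta>t,\ \Lambda(S,t)\le b\}.
\]
Since $\Lambda$ is continuous in $s$, the event $A_t$ is the poorest mass $\min\{b,\PP(\Delta>t)\}$ of those with gain above $t$. Since $\Lambda$ is nonincreasing in $t$, an individual with $\Delta>0$ belongs to $A_t$ for $t$ in an interval with endpoints $\tau$ and $\Delta$, where $\tau\in[0,\Delta]$ depends on $(X,T)$. Her index is $\Lambda(S,U\Delta)$. On $\{\Delta>0\}$ we therefore have
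\begin{equation}\label{prob}
\EE[\pi_b\mid X,T]=1-\frac\tau\Delta=\frac1\Delta\int_0^M1_{A_t}\,dt.
\end{equation}

(i) Fix $\lambda$ and $\pi'\in\Pi_b$. The event $\{\ell>t\}$ is an initial segment of the order, so $\PP(A_t,\ \ell>t)=\min\{b,\PP(\Delta>t,\ \ell>t)\}$. It follows that
\begin{align*}
\EE[\pi'\phi(\Delta)]
&\le\int_0^M\PP(\pi'=1,\ \Delta>t,\ \ell>t)\,dt
\le\int_0^M\PP(A_t,\ \ell>t)\,dt\\
&=\EE\bigl[(\min(\Delta,\ell)-\tau)_+;\ \Delta>0\bigr]\\
&\le\EE\bigl[(1-\tau/\Delta)\min(\Delta,\ell);\ \Delta>0\bigr]=\EE[\pi_b\phi(\Delta)].
\end{align*}
This is \eqref{G} with $r=0$.

(ii) On $A_t$ we have $\Delta\ge\max(t,m)$. By \eqref{prob},
\[
\EE\pi_b=\int_0^M\EE[1/\Delta;\ A_t]\,dt\le\int_0^M\frac{b\,dt}{\max(t,m)}=b\Bigl(1+\ln\frac Mm\Bigr).
\]

(iii) Let $\varrho=(m/M)^{1/(k-1)}$. The numbers $x_j=M\varrho^{k-j}$, with $p_1=1$ and $p_j=1-\varrho$ for $j\ge2$, form a $0$-ladder. By Lemma~\ref{Llow}, zero regret requires a budget multiple of at least $1+(k-1)(1-\varrho)$. This tends to $1+\ln(M/m)$ as $k\to\infty$.

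For Remark~\ref{Rcost}, independence and uniformity give $\EE[1/\Delta;\,A_t]\le b\ln(M/t)/(M-t)$, whose integral over $(0,M)$ is $b\,\zeta(2)<1.65\,b$. If instead $\Delta$ is nonincreasing in $\mu$, each $\{\Delta>t\}$ is an initial segment. Then $A_t\subseteq A_0$ up to null sets, and \eqref{prob} gives $\EE\pi_b\le\PP(A_0)\le b$. \qed

\subsection*{Proof of Corollary~\ref{C2}}
The sets $\{z':z'\preceq z,\ \Delta(x')>t\}$ have VC dimension at most two. Indeed, among three points, a set that contains a richest point and a point of smallest gain contains all three. The VC maximal inequality and McDiarmid's inequality (Boucheron et al., 2013, Chapters~6 and~13) give $\sup_z|\hat I(z)-I(z)|\le\eta_n$ with probability at least $1-\delta$. On that event, $\pi_b\le\hat\pi_b\le\pi_{b+2\eta_n}$ for every $b$. The additional individuals treated by $\hat\pi_b$ have positive gains, so $\W_\Delta(\hat\pi_b)\ge\W_\Delta(\pi_b)$. Parts (i) and (ii) of Theorem~\ref{T3} complete the proof. \qed

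\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armbruster, B., and E. Delage (2015). Decision making under uncertainty when preference information is incomplete. \emph{Management Science} 61.

Ball, M., and M. Queyranne (2009). Toward robust revenue management: competitive analysis of online booking. \emph{Operations Research} 57.

Banerjee, S., R. N. Deo-Campo Vuong, and R. Kleinberg (2026). Majorization minimax optimality: a new analysis paradigm for online resource allocation. arXiv:2612.04735.

Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Burgh, J., and E. Melo (2026). Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617.

Fan, Y., Y. Qi, and G. Xu (2025). Policy learning with $\alpha$-expected welfare. Preprint.

F\"ollmer, H., and A. Schied (2016). \emph{Stochastic Finance}, 4th ed. De Gruyter.

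Goel, A., and A. Meyerson (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica} 44.

Gupta, S., J. Moondra, and M. Singh (2023). Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

Haushofer, J., P. Niehaus, C. Paramo, E. Miguel, and M. Walker (2025). Targeting impact versus deprivation. \emph{American Economic Review} 115, 1936--1974.

Kitagawa, T., and A. Tetenov (2021). Equality-minded treatment choice. \emph{Journal of Business \& Economic Statistics} 39.

Kumar, A., and J. Kleinberg (2006). Fairness measures for resource allocation. \emph{SIAM Journal on Computing} 36.

Manski, C. (2007). Minimax-regret treatment choice with missing outcome data. \emph{Journal of Econometrics} 139.

Nygaard, V., B. S{\o}rensen, and F. Wang (2022). Optimal allocations to heterogeneous agents with an application to stimulus checks. arXiv:2204.03799.

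Sasaki, Y., and T. Ura (2024). Welfare analysis via marginal treatment effects. \emph{Econometric Theory}.

Zambrano, E. (2025). Inequality sensitive optimal treatment assignment. arXiv:2409.14776.

Zhou, Y., D. Chakrabarty, and R. Lukose (2008). Budget constrained bidding in keyword auctions and online knapsack problems. \emph{Proceedings of WINE}.
\par}

\end{document}
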